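# Average-Case Tradeoff Resolution in Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolving a tradeoff means finding the sign of the net influence of one node on another when the paths between them disagree. The task is NP-hard, but it has been expected to be cheaper than numeric inference on average. We show that this expectation fails in general and holds for a broad class of temporal networks. First, let all arc signs and probability tables be drawn at random. Unless NP = RP, no polynomial-time algorithm predicts the net sign noticeably better than a coin on all planar graphs of degree four. Under the randomized exponential time hypothesis, beating the coin takes time exponential in the treewidth, as exact evaluation does. Second, let the network have bounded degree and let each arc span a bounded number of time steps. For sufficiently weak random tables and any arc signs, a truncated marginalization then finds the net influence to small *relative* error in polynomial time, whatever the treewidth. Exact evaluation of such networks remains #P-hard on average. Neither the temporal condition nor the weakness condition can be dropped.

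## 1 Introduction

A decision often depends only on the direction of an effect. Qualitative probabilistic networks (Wellman 1990) derive such directions from signs on the arcs of a Bayesian network, and do so quickly (Druzdzel & Henrion 1993). When positive and negative paths compete, however, numbers are needed. The computational case for qualitative reasoning then rests on whether a sign can be had for less than the numbers themselves.

Liu and Wellman (1998) showed that resolving a tradeoff is NP-hard in the worst case. They proposed incremental methods, expected them to save work on average, and measured modest savings on networks with random signs and random tables. They left a theoretical assessment open. The later hardness results known to us also use carefully chosen probabilities, so they say nothing about typical ones.

This paper treats random parameters on arbitrary graphs. We find that the graph alone can encode an NP-hard problem, in a way that survives the randomization of every sign and every number. The encoding uses common parents of nodes that lie far apart along a directed path. When a temporal structure excludes such shortcuts and the local influences are weak, tradeoffs can be resolved in polynomial time while exact evaluation stays intractable. Sampling and additive approximation do not achieve this, because the net influence is exponentially small in the distance between the two nodes.

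Section 2 defines the random models and states the results. Section 3 proves the lower bound, and Section 4 develops the algorithm. Section 5 establishes its limits. Section 6 compares the results with earlier work.

## 2 Qualitative probabilistic networks

### 2.1 Influences and tradeoffs

Our networks have $n$ nodes with values in $\{0,1\}$. The *table* of a node $v$ is the function $P_v(x)=\Pr(v=1\mid pa(v)=x)$. An arc is *positive* or *negative* if the table is nondecreasing or nonincreasing, respectively, in that parent. Degree, distance, connectedness, planarity and treewidth $tw$ refer to the underlying undirected graph.

A query names a parentless decision node $D$ and a descendant $T$. The *net influence* is
$$\Delta=\Pr(T=1\mid D=1)-\Pr(T=1\mid D=0).$$
For Boolean nodes, stochastic dominance reduces to the sign of $\Delta$, and *tradeoff resolution* is the task of finding this sign. Table entries are real numbers, which an algorithm reads digit by digit.

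### 2.2 Random networks

For the lower bound we need only roots and nodes with an ordered pair of parents.

**Definition 1** *A law for root priors $\pi$ and two-parent tables $P$ is admissible if:*

1. *$\pi=V_1/(V_0+V_1)$, where $V_0,V_1$ are positive, independent and identically distributed.*
2. *The least of the four differences $P(1,b)-P(0,b)$ and $P(a,1)-P(a,0)$, called the gap $\gamma$, is positive, and $\mathbb E\gamma^{-\alpha}<\infty$ for some $\alpha>0$.*
3. *With positive probability, $P(1,1)-P(0,1)\ne P(1,0)-P(0,0)$.*
4. *The first $t$ digits can be sampled in time $\mathrm{poly}(t)$, up to total variation error $2^{-t}$.*

A *random instance* on a given graph assigns an independent fair sign to each arc and an independent table to each node. The argument supplied by a negative arc is complemented.

The generator of Liu and Wellman (1998, Section 4.1) gives an admissible law for Boolean nodes. It normalizes two uniform weights, and draws the entries from the largest down, each conditioned to respect the earlier ones. The ratio $r_i$ of an entry to its upper bound has conditional density at most 4. Since $\gamma\ge\prod_i r_i(1-r_i)$, condition 2 holds, and the others are immediate.

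A second example is the law $\mathcal U_s$, for rational $0<s\le1$. It is uniform on the increasing tables whose entries differ by at most $s$, and is defined for any number of parents. Its uniform prior satisfies condition 1 with exponential $V_i$.

The algorithm allows much more general distributions. Write each table as
$$P_v(x)=\sum_{S\subseteq pa(v)}a_v(S)\prod_{u\in S}x_u .\tag{1}$$

**Definition 2** *Independent random tables are $(\theta,\phi)$-smooth if each $v\ne D$ has a scale $\theta_v\in(0,\theta]$ such that the vector*
$$\xi_v=\bigl(a_v(\emptyset),\ (a_v(S)/\theta_v)_{S\ne\emptyset}\bigr)$$
*has all coordinates in $[-1,1]$ and has density at most $\phi$.*

Thus $\theta$ bounds the strength of the local influences. An adversary may choose the scales and the densities, and may prescribe every arc sign.

In degree at most $d$, the law $\mathcal U_s$ with $s\le1/4$ and any signs is $(2^ds,\phi)$-smooth, with $\phi$ depending only on $d$. Indeed, for $a_v(\emptyset)\in[1/4,3/4]$, the other coordinates range over a full-dimensional polytope that does not depend on $s$.

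**Definition 3** *The lag of a network is the least $\ell$ for which there are integer times $\tau(v)$ with $1\le\tau(v)-\tau(u)\le\ell$ on every arc $u\to v$.*

Every network has lag less than $n$. The lag and the times can be found in polynomial time by solving difference constraints. A dynamic Bayesian network whose arcs join consecutive slices has lag 1, however wide the slices are and however the wiring changes over time.

### 2.3 Average-case complexity of tradeoff resolution

**Theorem 1** *Fix an admissible law. Consider random instances on graphs in which each node has zero or two parents and at most two children.*

*(a) If a randomized polynomial-time algorithm finds the sign of $\Delta$ with probability at least $1/2+1/\mathrm{poly}(n)$ on every planar such graph, then NP = RP.*

*(b) If an algorithm running in time $2^{o(tw)}\mathrm{poly}(n)$ finds it with probability at least $1/2+2^{-o(tw)}/\mathrm{poly}(n)$ on every such graph, then the randomized exponential time hypothesis fails.*

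Variable elimination computes $\Delta$ on these graphs with $2^{O(tw)}\mathrm{poly}(n)$ operations, so (b) is tight up to the constant in the exponent. A minor-closed class of graphs either has bounded treewidth or contains all planar graphs (Robertson & Seymour 1986). On such a class, therefore, either exact evaluation is already efficient or guessing the sign is NP-hard on average.

**Theorem 2** *For all $d$ and $\phi$ there is a $\theta_0>0$ with the following property. On every graph of degree at most $d$ and lag $\ell$, with $(\theta_0,\phi)$-smooth tables, a deterministic algorithm returns $\hat\Delta$ with*
$$\Pr\bigl(|\hat\Delta-\Delta|\le\varepsilon|\Delta|\bigr)\ge1-\delta ,$$
*for given $\varepsilon,\delta\in(0,1)$. It uses $(n/\varepsilon\delta)^{O(\ell)}$ arithmetic operations, where the implied constant depends only on $d$.*

Taking $\varepsilon=1/2$ resolves the tradeoff. For small $s$, the law $\mathcal U_s$ satisfies the hypotheses of both theorems, so they differ only in the graph. Padding with isolated nodes shows that Theorem 1(a) already holds at lag $n^c$, for any $c>0$.

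**Theorem 3** *(a) Consider random instances of $\mathcal U_s$, for fixed $s$, on graphs of degree at most 4 and lag 1. Suppose that on every such graph, $\Delta$ can be computed within $2^{-t}$ in time $\mathrm{poly}(n,t)$ with probability $1-1/(4n)$. Then #P has randomized polynomial-time algorithms.*

*(b) There are $d$ and $\phi$ for which, unless NP = RP, no polynomial-time algorithm finds the sign of $\Delta$ with probability $3/4$ on all signed networks of degree at most $d$ and lag 1 with $(2^d,\phi)$-smooth tables.*

Part (a), together with Theorem 2, separates tradeoff resolution from exact evaluation on the same random instances. Part (b) shows that Theorem 2 needs a bound on strength.

## 3 Competing paths

We build a graph whose paths from $D$ to $T$ correspond to the candidate solutions of an optimization problem. With overwhelming probability the optimal path outweighs all the others together. The net sign is then a random parity of the optimal solution.

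### 3.1 Lane networks

A *literal* $(i,b)$ asserts that $x_i=b$, where $x\in\{0,1\}^N$. A *conflict* is a pair of literals with a positive integer weight. If the two literals coincide, we call it a *self-conflict*. Given a list of conflicts of total weight $W$, let $\mathrm{cost}(x)$ be the total weight of those whose literals both hold.

Put $K=8(W+N)$ and $m=K^3$. The *lane network* of the list is built as follows.

- There are junctions $J_0=D,J_1,\dots,J_N=T$.
- Two directed paths, the *lanes* $(i,0)$ and $(i,1)$, lead from $J_{i-1}$ to $J_i$. Each interior node of a lane has its predecessor as first parent and a root as second parent.
- A conflict of weight $\omega$ contributes $m\omega$ roots. Each of them has two new children, one on the lane of each literal.
- Further lane nodes, with private roots, make the lanes $(i,0)$ and $(i,1)$ equally long and nonempty.

The order of nodes along a lane is arbitrary. We have $n\le 8mW+5N+1\le Km$.

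For a lane node $v$ whose root has value $r$, let $g_v(r)>0$ be the absolute change in $P_v$ when the predecessor changes. Write $\langle\cdot\rangle$ for the average over root values in a fixed network, and $\mathbb E$ for the expectation over signs and tables. The next lemma says that a shared root weakens a path on average, in logarithmic terms, although its arcs have random signs.

**Lemma 1** *If $v$ and $v'$ share a root, then*
$$\mu:=-\mathbb E\log\frac{\langle g_vg_{v'}\rangle}{\langle g_v\rangle\langle g_{v'}\rangle}>0 .$$

*Proof.* Let $Z=\frac12\log(g_v(1)/g_v(0))$, and define $Z'$ likewise. These variables are independent of each other and of the prior $\pi$. They are identically distributed, integrable by condition 2, and not almost surely zero by condition 3. The random signs make them symmetric. With
$$F(z)=\mathbb E\log\bigl(\pi e^z+(1-\pi)e^{-z}\bigr),$$
we have $\mu=2\,\mathbb EF(Z)-\mathbb EF(Z+Z')$.

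The function $F$ is even, $F(0)=0$, and $F''(z)=\mathbb E\,\mathrm{sech}^2(z+Z_0)$, where $Z_0=\frac12(\log V_1-\log V_0)$. The characteristic function $\psi$ of $Z_0$ is a squared modulus, so $\psi\ge0$. The Fourier identity $\mathrm{sech}^2z=\int_0^\infty t\cos(tz)/\sinh(\pi t/2)\,dt$ gives
$$F(z)=\int_0^\infty(1-\cos tz)\,\frac{\psi(t)}{t\sinh(\pi t/2)}\,dt .$$
(Inside $\sinh$, $\pi$ is the usual constant.) Let $\chi(t)=\mathbb E\cos tZ$. Then $\mathbb E\cos t(Z+Z')=\chi(t)^2$, so
$$\mu=\int_0^\infty(1-\chi(t))^2\,\frac{\psi(t)}{t\sinh(\pi t/2)}\,dt .$$
Near zero, $\psi$ is positive and $\chi$ is not identically 1. ∎

### 3.2 The dominant path

Let $\sigma_{i,b}$ be the product of the arc signs from $J_{i-1}$ to $J_i$ along lane $(i,b)$. The path selected by $x$ has sign $\sigma(x)=\prod_i\sigma_{i,x_i}$.

**Lemma 2** *If the cost has a unique minimizer $x^*$, then $\operatorname{sign}\Delta=\sigma(x^*)$ with probability $1-e^{-\Omega(K^2)}$.*

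*Proof.* Fix the network and condition on all roots other than $D$. The junctions now form a two-state Markov chain, so their successive influences multiply.

Let $y_b(j)$ be the probability that the last interior node of lane $(i,b)$ is 1, given $J_{i-1}=j$. The two lanes are conditionally independent. Hence $\Pr(J_i=1\mid J_{i-1}=j)$ is the bilinear extension of the table of $J_i$, evaluated at $(y_0(j),y_1(j))$. Changing one argument at a time, we find that the influence of $J_{i-1}$ on $J_i$ is
$$\sum_{b=0,1}\sigma_{i,b}\,c_{i,b}\prod_{v\in(i,b)}g_v ,\qquad \gamma_i\le c_{i,b}\le1,\tag{2}$$
where $\gamma_i$ is the gap of $J_i$. Multiplying over $i$ and averaging over the roots gives
$$\Delta=\sum_x\sigma(x)A(x),\qquad \Bigl(\prod_i\gamma_i\Bigr)B(x)\le A(x)\le B(x),$$
where $B(x)=\langle\prod_v g_v\rangle$ and $v$ ranges over the lanes selected by $x$.

Now let the network be random. The quantity $\log B(x)$ is a sum of at most $n$ independent terms, one for each root. Each term is $0$, $\log\langle g_v\rangle$ or $\log\langle g_vg_{v'}\rangle$. By condition 2, the terms have uniformly bounded exponential moments of some fixed order. Every $x$ selects the same number of lane nodes, so Lemma 1 gives
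$$\mathbb E\log B(x)=\text{constant}-\mu m\,\mathrm{cost}(x).$$

By Bernstein's inequality, $\log B(x)$ deviates from its mean by more than $\mu m/4$ with probability at most $2e^{-\Omega(\min(m^2/n,\,m))}=e^{-\Omega(K^2)}$. This bound survives a union over the $2^N\le2^K$ choices of $x$. By Markov's inequality, $\prod_i\gamma_i<e^{-\mu m/4}$ has probability at most $(\mathbb E\gamma^{-\alpha})^Ne^{-\alpha\mu m/4}$.

Outside these events, $A(x^*)\ge e^{\mu m/4}A(x)$ for every $x\ne x^*$. For large $K$ this factor exceeds $2^N$. ∎

These tradeoffs are thus very far from ties. The difficulty lies in finding the path that wins.

### 3.3 Optimization via tradeoff resolution

We use two standard results.

*Isolation* (Mulmuley, Vazirani & Vazirani 1987). Give the elements of an $M$-element set independent uniform weights from $\{1,\dots,2M\}$. Then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

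*Decoding* (Goldreich & Levin 1989). Suppose that a procedure, possibly randomized, predicts $z\cdot x^*\bmod2$ with probability at least $1/2+\epsilon$ for uniform $z\in\{0,1\}^N$. Then $\mathrm{poly}(N/\epsilon)$ calls and steps produce a list that contains $x^*$ with probability at least $1/2$.

**Minimizing a cost.** Take a conflict list whose total weight is polynomial in $N$. Multiply its weights by $4N^2+1$. Add a self-conflict on each of the $2N$ literals, with a weight drawn uniformly from $\{1,\dots,4N\}$. By isolation, with probability at least $1/2$ the new cost has a unique minimizer $x^*$, which also minimizes the old cost. Build the lane network, whose size is polynomial in $N$.

Given $z$, draw a random instance. Then reset the sign of the first arc of each lane $(i,1)$ so that $\sigma_{i,0}\sigma_{i,1}=(-1)^{z_i}$. For uniform $z$, the result is again distributed as a random instance. Moreover,
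$$\sigma(x^*)=(-1)^{z\cdot x^*}\prod_i\sigma_{i,0},$$
and the product on the right is known to us.

By Lemma 2, an algorithm with advantage $\epsilon$ for the sign of $\Delta$ therefore predicts $z\cdot x^*\bmod 2$ with advantage $\epsilon-e^{-\Omega(K^2)}$. Condition 4 lets us supply the digits that it reads, with negligible error. We decode and return the cheapest assignment on the list. For the values of $\epsilon$ in Theorem 1, this finds an optimum with probability at least $1/4$, using $\mathrm{poly}(N/\epsilon)$ calls.

**Proof of Theorem 1(b).** Under the hypothesis, a largest independent set in a graph with $N$ vertices and $O(N)$ edges cannot be found in randomized time $2^{o(N)}$ (Johnson & Szegedy 1999; Impagliazzo, Paturi & Zane 2001). Give each vertex $v$ a self-conflict of weight 1 on $(v,0)$. Give each edge $uv$ a conflict of weight 2 between $(u,1)$ and $(v,1)$. The minimizers are exactly the largest independent sets.

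After isolation there are $O(N)$ conflicts. Place the nodes of each conflict in consecutive runs on their lanes, paired in order. For a self-conflict, pair neighboring nodes. Place the padding of each lane in one further run. Deleting the junctions and the ends of the runs removes $O(N)$ nodes and leaves components of bounded treewidth. Hence $tw=O(N)$, and the procedure above takes time $2^{o(N)}$. ∎

**Proof of Theorem 1(a).** Independent set is NP-hard on connected planar graphs (Garey, Johnson & Stockmeyer 1976). Draw such a graph in the plane, and draw a simple closed curve closely around a spanning tree. The curve crosses no tree edge and crosses every other edge twice. Deform it to touch each vertex once, within an angle between consecutive edges, and cut it open.

Take one bit for each vertex and one for each crossing, in their order along the curve. The two values of a bit name the two sides of the curve. At a vertex, all edges leave on one side, which we call side 1. We put a self-conflict of weight 1 on its side 0. The crossings cut the edges into segments, and each segment becomes a conflict of weight 2 between the two sides that it joins.

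Consider an edge $uv$ with three segments. If $x_u=x_v=1$, avoiding both outer conflicts forces the middle one. If $x_u=0$, then both crossing bits can choose the side toward $u$, which avoids all three. The case $x_v=0$ is symmetric. So minimizing the cost again finds a largest independent set.

Draw the two lanes of each bit along the two sides of the curve, with the junctions on the curve. Draw the roots of a segment's conflict, with their arcs, as parallel copies of that segment. Draw private roots and the roots of self-conflicts between the two lanes, pairing neighboring nodes for a self-conflict. This drawing has no crossings.

The procedure above now runs in polynomial time, and its output can be checked. Hence NP = RP. ∎

## 4 Truncated marginalization

### 4.1 Motivation and definitions

Start from the monomial $x_T$ and marginalize the nodes other than $D$ in reverse topological order. Each step substitutes (1) for $x_v$ and simplifies by $x_u^2=x_u$. At the end, the coefficient of $x_D$ is $\Delta$. We index its terms as follows.

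**Definition 4** *A diagram $H$ declares each node inactive or active, and lets each active node $v$ select a set $S_v\subseteq pa(v)$. Both $D$ and $T$ are active. A node other than $T$ is active iff some child selects it. An active node is live if $S_v\ne\emptyset$.*

The marginalization shows that
$$\Delta=\sum_Hw(H),\qquad w(H)=\prod_{v\ne D\text{ active}}a_v(S_v).\tag{3}$$

For weak tables, the important diagrams should consist of one path with small attachments. We cannot prove this by summing absolute values, since $\Delta$ may be exponentially smaller than $\sum_H|w(H)|$. Instead we compare each group of omitted terms with a coefficient of $\Delta$ itself.

Fix an ordering of the nodes. The *leader* of an active node $u\neq T$ is the first child that selects it. Following leaders from $u$ gives its *chain*, which ends at $T$. The leaders thus form a tree. Let $H_u$ be the set of active nodes whose chains contain $u$, including $u$ itself.

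**Definition 5** *A piece is a set $Q=H_u\setminus H_v$, where $v\in H_u$, $v\neq u$ and $D\notin Q$. Its spine is the part of the chain of $v$ that lies in $Q$, and its foliage is the rest of $Q$. Given an integer $R\ge 1$, a piece is heavy if its spine has at most $R$ nodes and its foliage has at least $R$ live nodes. A diagram with no heavy piece is light.*

A node $x\in Q$ belongs to the foliage iff $H_x\subseteq Q$. Let $\Delta_R$ be the sum (3) restricted to light diagrams.

### 4.2 Bounding the truncation error

We first show that a polynomial in smooth tables is rarely much smaller than any one of its coefficients.

**Lemma 3** *There is a constant $C=C(d,\phi)\ge1$ with the following property. If $f$ is a nonzero polynomial in $k$ of the vectors $\xi_v$, affine in each, and $c$ is any coefficient of $f$, then $\mathbb E|c/f|^{1/2}\le C^k$.*

*Proof.* Let $q=2^d$. For $k=1$, write $f=c_0+\sum_jc_j\xi_j$ and $M=\max_{j\ge1}|c_j|$. If $|c_0|\ge2qM$, then $|f|\ge|c|/2$. Otherwise $|c|\le2qM$. In that case, integrate first over a coordinate that attains $M$, using $\int_{-1}^1|a+Mt|^{-1/2}dt\le4M^{-1/2}$. Both cases give the claim with $C=\phi\,2^{q+1}\sqrt{2q}$.

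For larger $k$, condition on all but the last vector. Apply the case $k=1$ to the coefficient that contains the chosen monomial. That coefficient is a polynomial in the other $k-1$ vectors, and induction finishes the proof. ∎

A directed path from $D$ to $T$ gives a diagram, so $\Delta\ne0$ almost surely.

For a set $U$ of active nodes, define $F(U)=\{x\in U:H_x\subseteq U\}$. This is the part of $U$ that we will delete.

**Lemma 4** *If $U$ is a union of heavy pieces and $F(U)$ has $h$ live nodes, then $|U|\le3(d+1)h$.*

*Proof.* Write $F=F(U)$. The foliage of each piece lies in $F$, so a node of $U\setminus F$ is on the spine of every piece that contains it. Choose a minimal subfamily of the pieces that covers $U\setminus F$.

We claim that no node $y$ lies in three chosen pieces $H_{u_i}\setminus H_{v_i}$. Otherwise, all three $u_i$ lie on the chain of $y$. Say that $u_3$ comes first. Its piece meets $U\setminus F$, so there is a node $z\in H_{u_3}\setminus U$. This node belongs to each $H_{u_i}$ but to none of the pieces, so it belongs to each $H_{v_i}$. The three spines are therefore intervals of the chain of $z$. Each contains the node where the chain of $y$ first meets that chain. Among three intervals with a common point, one is covered by the other two, which contradicts minimality.

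A heavy piece has at least as many live foliage nodes as spine nodes. The claim thus gives $|U\setminus F|\le2h$, so $U$ has at most $3h$ live nodes. Spine nodes are live, so every other node of $U$ lies in some foliage and has a live leader in $U$. A node leads at most $d$ others. ∎

**Lemma 5** *There is a $\theta_0=\theta_0(d,\phi)>0$ such that, on every graph of degree at most $d$ with $(\theta_0,\phi)$-smooth tables, and for $0<\varepsilon\le 1$,*
$$\Pr\bigl(|\Delta_R-\Delta|>\varepsilon|\Delta|\bigr)\le 2n\,2^{-R}/\sqrt\varepsilon .$$

*Proof.* We may assume that $2^R\ge n$, and we take $\theta_0\le1$.

*Step 1: inclusion and exclusion.* For a diagram $H$ and a set $U$, let $c_H(U)$ be the sum of $(-1)^{|\mathcal A|}$ over the families $\mathcal A$ of heavy pieces whose union is $U$. Then $\sum_{U'\subseteq U}c_H(U')$ is 1 if $U$ contains no heavy piece, and 0 otherwise. Möbius inversion gives $|c_H(U)|\le2^{|U|}$. Since $c_H(\emptyset)=1$,
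$$\Delta_R-\Delta=\sum_{U\ne\emptyset}\sum_Hc_H(U)\,w(H).$$

*Step 2: locality.* Let $\bar U$ consist of the nodes within distance 2 of $U$, so that $|\bar U|\le(d^2+1)|U|$. Let $\eta$ be the restriction of $H$ to $\bar U$. It determines the leaders of all nodes within distance 1 of $U$.

A set $Q\subseteq U\setminus\{D\}$ of active nodes is a piece iff exactly one node of $Q$ has no leader in $Q$ and exactly one node outside $Q$ has its leader in $Q$. Thus $\eta$ determines the pieces inside $U$, together with their spines and foliage. It also determines $F(U)$, because $H_x\not\subseteq U$ iff some chain enters $U$ and then reaches $x$ without leaving $U$. We may therefore write
$$\Delta_R-\Delta=\sum_{U\ne\emptyset}\sum_\eta c_\eta(U)\,w(\eta)\,Y(\eta).\tag{4}$$
Here $\eta$ ranges over restrictions of diagrams, and $w(\eta)$ is the product of the factors in $\bar U$. The term $Y(\eta)$ sums the product of the remaining factors over all completions of $\eta$ to a diagram. It depends only on tables outside $\bar U$.

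*Step 3: deletion.* Fix a term with $c_\eta(U)\ne0$, so that $U$ is a union of heavy pieces. Let $F=F(U)$. It contains neither $D$ nor $T$, since $D\notin U$ and $D\in H_T$. Obtain $\eta'$ from $\eta$ by making the nodes of $F$ inactive and removing them from every selected set.

We claim that $\eta$ and $\eta'$ have the same completions. We check the condition "active iff selected" at each node $u\ne T$.

- If $u\in F$, all its children lie in $\bar U$. The condition holds in $\eta$, and in $\eta'$ the node is inactive and unselected.
- If $u\notin F$ and no child of $u$ is in $F$, the condition is unchanged.
- If $u\notin F$ has a child in $F$, then $u$ and all its children lie in $\bar U$, and the condition holds in $\eta$. An inactive $u$ stays unselected. An active $u$ has its leader outside $F$, since a leader in $F$ would put $u$ in $F$. So it stays selected.

Hence $Y(\eta')=Y(\eta)$.

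*Step 4: comparison with $\Delta$.* Condition on the tables outside $\bar U$. Then $\Delta$ is a polynomial in the vectors $\xi_v$ for $v\in\bar U\setminus\{D\}$, affine in each, and distinct restrictions give distinct monomials. Let $\theta(\eta)$ be the product of $\theta_v$ over the live nodes of $\eta$. By Step 3, the monomial of $\eta'$ has coefficient $\theta(\eta')Y(\eta)$.

If $F$ has $h$ live nodes, then $|w(\eta)|\le\theta(\eta)\le\theta_0^h\,\theta(\eta')$. Lemmas 3 and 4 now give
$$\mathbb E\left|\frac{w(\eta)Y(\eta)}{\Delta}\right|^{1/2}\le C^{|\bar U|}\,\theta_0^{|U|/(6d+6)} .$$

*Step 5: summation.* The square root is subadditive, and each $U$ has at most $(2^d+1)^{|\bar U|}$ restrictions. So (4) gives
$$\mathbb E|\Delta_R/\Delta-1|^{1/2}\le\sum_U\beta^{|U|},\qquad \beta=\sqrt2\,\bigl((2^d+1)C\bigr)^{d^2+1}\theta_0^{1/(6d+6)} .$$
Heavy pieces are connected and have more than $R$ nodes. The sum therefore runs over nonempty sets whose components all have more than $R$ nodes.

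At most $n(ed)^k$ connected sets have size $k$ (see Borgs et al. 2013). Choose $\theta_0$ so that $ed\beta\le1/2$. The sum is then at most
$$\exp\Bigl(n\sum_{k>R}2^{-k}\Bigr)-1\le2n2^{-R}.$$
Markov's inequality completes the proof. ∎

Lemma 5 holds at any lag. The lag matters only for the cost of computing $\Delta_R$.

### 4.3 Tradeoff resolution via truncation

**Lemma 6** *At lag $\ell$, the sum $\Delta_R$ can be computed with $n^{O(1)}2^{O(\ell R)}$ operations.*

*Proof.* Call the chain $t_0=D,t_1,\dots,t_k=T$ the *trunk*. It divides the active nodes into *blocks* $B_0=\{D\}$ and $B_i=H_{t_i}\setminus H_{t_{i-1}}$. A diagram is light iff the following holds:

(∗) Any $R$ or fewer consecutive blocks contain fewer than $R$ live nodes off the trunk.

Indeed, a violation of (∗), with $B_0$ omitted, is a heavy piece. Conversely, let $H_u\setminus H_v$ be heavy. If $D\in H_v$, the piece is a union of at most $R$ consecutive blocks. Otherwise $D\notin H_u$, and the piece lies off the trunk within a single block. In both cases (∗) fails.

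Record in each block its selected sets and its leader pointers. The pointers form a tree rooted at $t_i$, and $t_i$ points to $t_{i+1}$. A sequence of such records from $D$ to $T$ describes a light diagram iff:

- the blocks are disjoint;
- every selected node lies in some block;
- every node other than $T$ points to the first child that selects it;
- (∗) holds.

Each light diagram has exactly one such description.

By (∗), each node of $B_i$ reaches $t_i$ in at most $R$ arcs. Its time therefore lies in $[\tau(t_i)-\ell R,\ \tau(t_i)]$. Times increase along the trunk, so $B_i$ and $B_j$ can contain equal or adjacent nodes only if $|i-j|\le L:=\ell(R+1)$. All four conditions can thus be checked on windows of $2L+1$ consecutive blocks, with empty blocks added at both ends.

A window that satisfies (∗) is a tree with $O(dL)$ nodes. Given its top node, it can be described with $O_d(1)$ bits per node. So there are $n2^{O(L)}$ windows, and we can list them.

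Join each valid window to the valid windows obtained by advancing it one block. Give this transition the product of the factors $a_v(S_v)$ in the new block. The resulting graph is acyclic, and $\Delta_R$ is the total weight of its paths from initial to final windows. Dynamic programming computes this total. ∎

**Algorithm 1** *Truncate($D,T,\varepsilon,\delta$)*

1. *Compute the lag and the times $\tau$.*
2. *Set $R=\lceil\log_2(2n/(\delta\sqrt\varepsilon))\rceil$.*
3. *Compute $\Delta_R$ by Lemma 6, and return it with its sign.*

Lemmas 5 and 6 prove Theorem 2. The method can also be run incrementally, since each unit increase in $R$ halves the bound on the probability of error.

Finite precision suffices. Lemma 3 gives $|\Delta|\ge\delta^2C^{-2n}\prod_v\theta_v$ with probability at least $1-\delta$, and (3) has $2^{O(n)}$ terms. It is therefore enough to read $O\bigl(n+\sum_v\log(1/\theta_v)+\log(1/\varepsilon\delta)\bigr)$ digits of each entry.

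## 5 Limits of the approach

### 5.1 Exact evaluation

We prove Theorem 3(a) by the interpolation method of Lipton (1991). Take a Boolean circuit with $N$ inputs. By inserting copy gates, make it layered, with fan-in and fan-out at most 2. Let its inputs be fair coins, and let $T$ be the conjunction of its output with $D$. This defines tables $P^*$ on a graph of lag 1. For these tables, $2^N\Delta$ is the number of satisfying assignments.

Draw a random instance $P$ on this graph. The net influence for the tables $(1-y)P+yP^*$ is a polynomial in $y$ of degree less than $n$. Given the signs, each table of $P$ is uniform on one of finitely many full-dimensional polytopes. The mixture therefore changes the joint law by $O(ny)$ in total variation. For a small rational constant $c$, the change is at most $1/(12n)$ at each of the points $y=jc/n^3$, $j=1,\dots,n$.

With probability at least $2/3$, the assumed algorithm is accurate at all $n$ points. Lagrange extrapolation to $y=1$ multiplies the errors by $n^{O(n)}$. So $t=O(n\log n)$ digits recover the count. ∎

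### 5.2 Strong influences

Strong tables can store a bit reliably over time, as in the constructions of von Neumann (1956) and Pippenger (1985). We use this to prove Theorem 3(b).

For some $\kappa\in(0,1)$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\kappa$ fraction of the clauses. This holds even when each variable occurs in exactly five clauses (Feige 1998). Let the formula have $M$ clauses, and so at most $M$ variables. Put $L=10M$. Take an explicit regular expander of constant degree on $M$ vertices, with normalized second singular value at most $\kappa/32$.

First define an ideal network, in which every arc has a sign.

- The variables are fair coins, and layer 0 evaluates the clauses.
- Layers $1,\dots,L$ have $M$ gates each. A gate outputs 0 iff at least a $\kappa/4$ fraction of its expander neighbors in the preceding layer are 0.
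- One path from $D$ has nodes $c_t=c_{t-1}\wedge o_t$, where $c_0=D$. The reduction chooses $o_t$ uniformly from layer $t$, independently for each $t$.
- A second path from $D$ has nodes $c'_1,\dots,c'_L$, each with table $(1/4,3/4)$.
- The target has table $(2+c_L-c_L')/4$.

The lag is 1. Now replace each table by a uniformly random table that respects the signs and lies within a small constant $\rho$ of it. These tables are $(2^d,\phi)$-smooth for constants $d$ and $\phi$.

Let $I$ and $I'$ be the influences of $D$ on $c_L$ and $c'_L$. Then $0.4^L\le I'\le0.6^L$. Also $I=\langle\prod_tg_t(o_t)\rangle$, now averaged over the variables and layers, where $g_t(1)\ge1-2\rho$ and $0<g_t(0)\le\rho$. The argument for (2) gives
$$I/8-I'\le\Delta\le I-I'/8 .$$

Let $\zeta_t$ be the fraction of zeros in layer $t$, and let $f_t$ be the fraction of its gates that depart from their ideal rule. By Chebyshev's inequality and expansion, at most a $\zeta_t/16$ fraction of the next layer sees a proportion of zeros that differs from $\zeta_t$ by $\kappa/8$ or more. Hence
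$$\zeta_t\le\kappa/8\ \Rightarrow\ \zeta_{t+1}\le\zeta_t/16+f_{t+1},\qquad \zeta_t\ge\kappa/2\ \Rightarrow\ \zeta_{t+1}\ge15/16-f_{t+1}.$$

Suppose first that every assignment falsifies at least $\kappa M$ clauses. If all $f_t\le\kappa/16$, then $\zeta_t\ge7/8$ for all $t\ge1$. Averaging also over the choice of the $o_t$, for small $\rho$ and large $M$ we get
$$\mathbb EI\le(L+1)2^M\rho^{\kappa M/16}+(1/8+\rho)^L\le4^{-L}.$$
So $\Delta<0$ with probability $1-o(1)$.

Suppose next that the formula is satisfiable. Let $E$ be the event that the variables take a fixed satisfying assignment and all $f_t\le2\rho$. For large $M$, it has probability at least $3^{-M}/2$. On $E$, all $\zeta_t\le4\rho$. By Jensen's inequality, $I\ge\Pr(E)\,e^{-X}$, where $X\ge 0$ is the conditional average of $\sum_t\log(1/g_t(o_t))$ given $E$.

Since $\mathbb E\log(1/g_t(0))=\log(1/\rho)+O(1)$, we have $\mathbb EX=O(L\rho\log(1/\rho))$. For small $\rho$, Markov's inequality gives $X\le L/10$ with probability at least $0.99$. Then $I\ge(3/4)^L$ for large $M$, and $\Delta>0$.

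An algorithm for the sign would thus place NP in BPP, which implies NP = RP. ∎

## 6 Discussion

Random parameters alone do not make tradeoffs easy: a slight advantage over guessing requires, in general, the same exponential dependence on treewidth as exact evaluation. In temporal networks with weak random influences, the sign takes polynomial time while exact evaluation remains #P-hard.

Earlier lower bounds for sign questions concern the worst case. Besides the result of Liu and Wellman (1998), van der Gaag, Bodlaender and Feelders (2004) show that monotonicity in a set of observable variables is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Goldberg and Jerrum (2019) show that finding the sign of an antiferromagnetic Ising covariance is #P-hard. The treewidth lower bounds of Chandrasekaran, Srebro and Harsha (2008) cover more general classes of graphs than ours, but let the reduction choose the parameters. For random parameters, Gamarnik and Kızıldağ (2021) prove by interpolation that exact computation of a spin-glass partition function is hard. Theorem 3(a) is of that kind. Theorem 1 concerns a single bit and tolerates errors on nearly half of the instances. Its lanes adapt the problem of paths that avoid forbidden pairs (Gabow, Maheshwari & Osterweil 1976), with Lemma 1 enforcing the constraints through random tables.

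Other methods of tradeoff resolution use relative strengths (Renooij & van der Gaag 1999) or isolate the ambiguous part of the network (Renooij et al. 2000). They may leave a query unresolved. Truncated path expansions give additive guarantees for noisy random quantum circuits (Aharonov et al. 2023). Eldar and Mehraban (2018) obtain a quasi-polynomial relative approximation of certain random permanents whose exact values are hard on average, which is the closest precedent we know for our separation. The bounded-density model follows Beier and Vöcking (2006). The picture of a long-range correlation as a path with small attachments comes from Ornstein–Zernike theory (Campanino, Ioffe & Velenik 2003), and Step 5 of Lemma 5 is a standard polymer estimate. Steps 3 and 4 are what make this picture valid despite cancellation.

Our results concern Boolean nodes and queries without evidence. The graphs in Theorem 1 are constructed, whereas Liu and Wellman also drew their graphs at random. The influences in those graphs are tiny, as they must be if sampling is to fail. The constant $\theta_0$ from our proof is far too small for practice, and Algorithm 1 gives a probabilistic guarantee, not a certificate. Theorem 3(b) uses prescribed signs, so it remains open whether strong tables with random signs are tractable at bounded lag.
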